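# Unconditional Convergence and Sharp Rates of Iterative Reweighted Projection onto the Non-convex Quasi-norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reweighted algorithm of An, Wang, Niu and Zhang for projecting onto the $\ell_p$ quasi-norm ball, $0<p<1$. Its convergence theorem concerns the cluster points of a subsequence and assumes that the multipliers stay away from zero. We remove this assumption and prove that the whole primal-dual sequence converges to a stationary point. We then determine the rate. Suppose that the initial point is ordered like the signal, as the origin is. Up to a logarithm, tolerance $\upsilon$ is reached in $O(\upsilon^{-2/3})$ iterations for $p\le1/2$, $O(\upsilon^{-3/4})$ for $1/2<p<3/5$, and $O(\upsilon^{-1/2})$ for $p\ge3/5$. The only exclusion is at most $n-1$ explicit radii when $p=1/2$. All three exponents are attained. The earlier bound for reweighted ball projection is $O(\upsilon^{-2})$.

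## 1 Introduction

A constraint on the $\ell_p$ quasi-norm with $0<p<1$ is a common way to obtain sparse models in learning and signal recovery. Projected gradient methods for such models [2] must solve, at every step,

$$\min_{\boldsymbol x\in\mathbb R^n}\ \tfrac12\|\boldsymbol x-\boldsymbol y\|_2^2\qquad\text{s.t. }\|\boldsymbol x\|_p^p\le\gamma,\tag{1}$$

where $\|\boldsymbol y\|_p^p>\gamma>0$. It therefore matters whether a projection routine always converges, and how quickly it meets its stopping test.

Bahmani and Raj [2] described the structure of the solutions of (1). Das Gupta and Kumar [5] combined branching with root finding, and Won et al. [10] worked with the Lagrangian dual. Yang et al. [11] introduced the iteratively reweighted $\ell_1$ ball projection algorithm (IRBP). They proved stationarity of cluster points along a subsequence, uniqueness of the limit under further conditions, and an $O(1/\sqrt k)$ rate for the residuals, that is, $O(\upsilon^{-2})$ iterations for tolerance $\upsilon$. Methods for general smooth objectives have stationary cluster points [8, 12] and a bound of the same order [12]. Rates expressed through a Kurdyka–Łojasiewicz exponent are known for related schemes [3, 9, 14], but those works do not give the exponent for (1).

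An et al. [1] used the local smoothing of Lu [7] to tighten the subproblems of IRBP, and called the resulting method ERBP. Their main theorem concerns the iterations at which the perturbation is reduced. If zero is not a cluster point of the multipliers along these iterations, then every cluster point along them is stationary. No rate is given.

In this paper, we prove that the entire ERBP sequence converges to a stationary point, with no assumption (Theorem 1). Our main result (Theorems 2 and 3) gives the exact worst-case exponents over initial points ordered like $\boldsymbol y$. Logarithmic factors are omitted in the table.

| Range of $p$ | Largest degeneracy $d_p$ | Iterations for tolerance $\upsilon$ | Distance to the limit |
|---|---|---|---|
| $0<p\le 1/2$ | 3 | $\upsilon^{-2/3}$ | $k^{-1/2}$ |
| $1/2<p<3/5$ | 4 | $\upsilon^{-3/4}$ | $k^{-1/3}$ |
| $3/5\le p<1$ | 2 | $\upsilon^{-1/2}$ | $k^{-1}$ |

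The key step is a bound on the degeneracy of ordered stationary points that holds in every dimension. The rates leave out one case, $p=1/2$ with a zero limiting multiplier, where we prove convergence only. For all but finitely many radii the error decays like $\exp(-\sqrt k/C)$ or faster, and we find the exact parameter threshold for linear convergence (Theorems 2 and 4).

Throughout, vectors are bold, $[n]=\{1,\dots,n\}$, and $\mathcal I(\boldsymbol x)$ is the support of $\boldsymbol x$. We put $a=1-p$, $f(\boldsymbol x)=\frac12\|\boldsymbol x-\boldsymbol y\|_2^2$ and $g(\boldsymbol x)=\sum_i x_i^p$. A vector $\boldsymbol x$ is *ordered* if $y_i\ge y_j$ implies $x_i\ge x_j$. The initial point $\boldsymbol 0$ used in [1] is ordered. The constant $C>0$ may change from line to line. Like the constants in $O(\cdot)$ and $\asymp$, it may depend on the instance and the run, but not on $k$ or $\upsilon$.

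Section 2 studies the stationary points and recalls the algorithm. Section 3 proves convergence and the rates. Section 4 constructs matching examples, and Section 5 concludes.

## 2 Projection onto the $\ell_p$ quasi-norm ball

As in [1], we may assume $\boldsymbol y>\boldsymbol 0$ and $\boldsymbol x\ge\boldsymbol 0$. Let $\psi_i(t)=t^a(y_i-t)$. A pair $(\boldsymbol x,\lambda)$ is *first-order stationary* if, with $\mu=p\lambda$,

$$\psi_i(x_i)=\mu\quad(i\in\mathcal I(\boldsymbol x)),\qquad g(\boldsymbol x)=\gamma,\qquad \mu\ge0.\tag{2}$$

We have $\psi_i''<0$, and the maximum $\bar\mu_i$ of $\psi_i$ increases strictly with $y_i$. For $0<\mu<\bar\mu_i$, the equation $\psi_i(r)=\mu$ has two roots $r_i^-(\mu)<r_i^+(\mu)$, which merge at $\bar\mu_i$. This description goes back to [2, 5]. For either root, put $\kappa=a\mu r^{-1-a}=a(y_i-r)/r$. Then

$$\psi_i'(r)=r^a(\kappa-1),\qquad \frac{d(r^p)}{d\mu}=\frac{p\,r^{-2a}}{\kappa-1}.\tag{3}$$

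Thus $\kappa>1$ at the small root and $\kappa<1$ at the large root.

**Lemma 1.** *Fix a nonempty $S\subseteq[n]$ and a choice of root $r_i\in\{r_i^-,r_i^+\}$ for each $i\in S$. Let $\bar\mu=\min_{i\in S}\bar\mu_i$ and $\Gamma(\mu)=\sum_{i\in S}r_i(\mu)^p$. Then $\Gamma'$ has finitely many zeros in $(0,\bar\mu)$. Consequently, (2) has finitely many solutions.*

*Proof.* If all roots are of one type, $\Gamma'$ has a constant sign by (3). Otherwise, let $\mu\downarrow0$. A large root equals $y_i-\mu y_i^{-a}+O(\mu^2)$, and a small root equals $(\mu/y_i)^{1/a}(1+O(\mu^{1/a}))$. By (3),

$$\Gamma'(\mu)=A_1\mu^{1/a-2}\big(1+O(\mu^{1/a})\big)-A_2-A_3\mu+O(\mu^2)$$

with $A_1,A_2,A_3>0$. If $a\ne1/2$, one of the first two terms dominates. If $a=1/2$, then $\Gamma'=A_1-A_2-A_3\mu+O(\mu^2)$. In both cases the analytic function $\Gamma'$ has no small positive zeros. Near $\bar\mu$, $\Gamma$ is analytic in $\sqrt{\bar\mu-\mu}$ because $\psi_i''\neq0$, so zeros cannot accumulate there either.

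By Rolle's theorem, each equation $\Gamma(\mu)=\gamma$ has finitely many solutions. Finally, solutions of (2) with $\mu=0$ have $x_i\in\{0,y_i\}$. ∎

Let $\mathcal E$ consist of the subset sums $\sum_{i\in S}y_i^p$ and the values of all the functions $\Gamma$ at $\bar\mu$ and at the zeros of $\Gamma'$. This is a finite set that depends only on $\boldsymbol y$ and $p$.

We next measure the degeneracy of a stationary point $\boldsymbol x^*$ with support $S$ and multiplier $\mu^*=p\lambda^*$. For $m\in S$, put $t^*=x_m^*$, $\mathcal T=\{i:x_i^*=t^*\}$ and $N=|\mathcal T|$. By (2), $y_i=y_m$ on $\mathcal T$. We call $m$ a *pivot* if $\psi_i'(x_i^*)\ne0$ for all $i\in S\setminus\mathcal T$. A pivot determines an analytic curve $\boldsymbol X(t)$ through $\boldsymbol x^*$, supported on $S$, by

$$X_i(t)=t\quad(i\in\mathcal T),\qquad\psi_i(X_i(t))=\psi_m(t)\quad(i\in S).$$

Let $G(t)=g(\boldsymbol X(t))$. The *degeneracy* $d\ge1$ is the multiplicity of $t^*$ as a zero of $G-\gamma$.

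A change of variables makes the derivatives of $G$ tractable. Define

$$\nu=\frac{2p-1}{2-p},\quad c=\frac1{1+a}=\frac{2+\nu}3,\quad e=1+\nu,\quad\omega=\frac{5+\nu}9,\quad\theta=2\omega-e=\frac{1-7\nu}9,$$

$$P(u)=u(u-1)(u-c)=u^3-3\omega u^2+cu,\qquad B=P(\omega)=\omega(1-\omega)(2\omega-1)>0.$$

Here $-1/2<\nu<1$. The number $P(e)=\nu(1+\nu)(1+2\nu)/3$ has the sign of $p-1/2$, and $\theta$ has the sign of $3/5-p$. These two signs produce the three regimes.

A dot denotes differentiation with respect to $s=(\log\mu)/(ac)$. Along either root, set $u=1/(1-\kappa)$. From (3) we get $\dot r/r=-c(u-1)$ and $\dot\kappa/\kappa=u-c$. Hence

$$\dot u=P(u),\qquad \frac{d}{ds}\log\big(r^{-2a}|u|\big)=(u-1)(u+1-e).\tag{4}$$

Suppose that the pivot component $t$ is a small root. Write $v<0$ for its value of $u$, and $\xi_i$ for the value belonging to $i\in S\setminus\mathcal T$. Then $s$ is an increasing analytic coordinate near $t^*$, and (3) and (4) give

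$$G'(t)=pt^{-a}(N-H),\qquad H=\sum_{i\in S\setminus\mathcal T}h_i,\qquad h_i=\Big(\frac t{r_i}\Big)^{2a}\frac{\xi_i}{|v|},\tag{5}$$

$$\dot h_i=h_i(\xi_i-v)(\xi_i+v-e).\tag{6}$$

Dropping the index $i$, we put

$$E=\xi+v-e,\quad W=E-\theta,\quad Q=(\xi-1)(\xi+1-2\omega),\quad b_1=2\omega(1-\omega),\quad b=b_1+5Q.$$

Expanding $P$ about $\omega$ shows that

$$\dot W=P(\xi)+P(v)=2B+WU,\qquad U=P'(\xi)-3(\xi-\omega)W+W^2.\tag{7}$$

The next lemma turns the ordering of the signal into two polynomial inequalities.

**Lemma 2.** *Let $y_i>y_m$ and $0<\mu<\bar\mu_m$. Let $\xi>1$ and $v<0$ belong to $r_i^+(\mu)$ and $r_m^-(\mu)$. Then:*

*(i) $W<0$.*

*(ii) If $1/2<p<3/5$, then $\Phi:=2B+bW<0$.*

*Proof.* As $\mu\uparrow\bar\mu_m$, we have $v\to-\infty$ while $\xi$ stays bounded. So $W$ and $\Phi$ are eventually negative, and it suffices to show that each has a positive derivative at any of its zeros. For $W$ this is (7).

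At a zero of $\Phi$ we have $W=-2B/b<0$, and (7) gives

$$\frac{\dot\Phi}{-W}=b\big(b-P'(\xi)\big)-10(\xi-\omega)P(\xi)-6B(\xi-\omega)-\frac{4B^2}b.$$

Put $\zeta=\xi-1>0$ and $l=2\omega-1=(1+2\nu)/9$, so that $Q=\zeta(\zeta+1-l)$ and $2B=b_1l$. The first three terms on the right expand to $(3\nu-5l^2)Q+8\omega l\zeta^2+b_1l^2$. Also, $4B^2/b=l^2(b_1-5Q+25Q^2/b)$. Therefore

$$\frac{b\,\dot\Phi}{-W}=3\nu b_1Q+8\omega l\zeta^2(b_1+5Q)-(25l^2-15\nu)Q^2.$$

For $0<\nu<1/7$ we have $\omega l\ge\frac5{81}$, $b_1=\omega(1-l)\ge\frac58(1-l)^2$ and $25l^2-15\nu\le\frac{25}{81}$. The right side is thus at least

$$\tfrac{25}{81}\zeta^2\big[(1-l)^2+8Q-(\zeta+1-l)^2\big]=\tfrac{25}{81}\zeta^3\big[7\zeta+6(1-l)\big]>0.\qquad∎$$

We can now bound the degeneracy by the number $d_p$ in the table of Section 1.

**Lemma 3.** *Let $\boldsymbol x^*$ be an ordered stationary point, and let $m$ minimize $y_i$ over its support. Then $m$ is a pivot and $d\le d_p$. If $p\le1/2$ and $d=3$, then $G'''(t^*)>0$.*

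*Proof.* Let $i\in S\setminus\mathcal T$. By the ordering, $y_i>y_m$ and $x_i^*>t^*$. Since $\psi_i(t^*)>\mu^*=\psi_i(x_i^*)$, concavity gives $\psi_i'(x_i^*)<0$. Thus $m$ is a pivot.

If $\psi_m'(t^*)\le0$ or $S=\mathcal T$, then all $X_i'(t^*)\ge0$ and $X_m'=1$, so $d=1$. Otherwise, (5), (6) and Lemma 2 apply, and $d-1$ is the order of vanishing of $N-H$.

*Case $p\ge3/5$.* Every $E_i=W_i+\theta$ is negative. By (6), $\dot H<0$, so $d\le2$.

For the other two cases, let $\pi_i=\Lambda h_i(\xi_i-v)>0$, where $\Lambda>0$ solves $\dot\Lambda/\Lambda=(3\omega-e)v-c$. Define

$$q=2\xi^2+(v-e-3\omega)\xi,\qquad Y=\xi(\xi-e),\qquad K=P(e)+3YW.$$

By (4) and (6), $\dot\pi=q\pi$. Comparing coefficients of $\xi$ gives

$$qE+P(\xi)+P(v)=K+\frac{P(v)-P(e)}{v-e}\,E.\tag{8}$$

Differentiating $\Lambda\dot H=\sum\pi_iE_i$ and using (8), we obtain

$$\dot H=0\ \Rightarrow\ \Lambda\ddot H=\sum\pi_iK_i,\qquad\quad \dot H=\ddot H=0\ \Rightarrow\ \Lambda\dddot H=\sum\pi_i(q_iK_i+\dot K_i).$$

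*Case $p\le1/2$.* Here $P(e)\le0$, $Y>0$ and $W<0$, so every $K_i$ is negative. Hence $\dot H=0$ implies $\ddot H<0$. This gives $d\le3$ and the sign of $G'''$.

*Case $1/2<p<3/5$.* Suppose $\dot H=\ddot H=0$, and let $\langle\cdot\rangle$ be the average over $i$ with weights proportional to $\pi_i$. Then $\langle E\rangle=\langle K\rangle=0$, so

$$\langle\xi\rangle=e-v,\qquad\langle W\rangle=-\theta,\qquad3\langle YW\rangle=-P(e).\tag{9}$$

Using (7) and the identity

$$\dot Y=(2\xi-e)P(\xi)=Y\big[2\xi^2+(e-6\omega)\xi+e^2-3\omega e+2c\big]+P(e)\xi,$$

we find

$$qK+\dot K=P(e)(q+3\xi W)+3YW\big(v^2-\omega v+e^2-3\omega e+1-c\big)+3Y\Phi.$$

Since $q=2\xi W+(\omega-e-v)\xi$, averaging and applying (9) gives

$$\langle qK+\dot K\rangle=P(e)\big[5\langle\xi W\rangle+2e\theta-1+c\big]+3\langle Y\Phi\rangle.$$

Now $\langle\xi W\rangle\le-\theta$, because $\xi>1$ and $W<0$. Moreover, $Y+\nu=Q+\theta(\xi-1)\ge Q>0$. Since $\Phi<0$, this yields $Y\Phi\le-\nu\Phi$. Together with (9) and $2B=b_1(\theta+\nu)$, it also yields

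$$-\langle\Phi\rangle\le-2B-\big\langle W(b_1+5Y+5\nu)\big\rangle=\tfrac53P(e)+\nu(5\theta-b_1).$$

Combining these estimates,

$$\begin{aligned}\langle qK+\dot K\rangle&\le P(e)\big[(2e-5)\theta-1+c+5\nu\big]+3\nu^2(5\theta-b_1)\\&=\tfrac{\nu}{27}\big[(1+\nu)(1+2\nu)(-6+71\nu-14\nu^2)+\nu(5-313\nu+2\nu^2)\big]\\&=-\tfrac{2\nu}{27}(1-7\nu)(1-\nu)^2(3-2\nu)<0.\end{aligned}$$

Hence $\dddot H<0$ and $d\le4$. ∎

We now recall ERBP. Its smoothing function can be written as $\phi(t;\epsilon)=\min_{z\ge\epsilon}(az^p+pz^{-a}t)$, with the minimum at $z=\max\{t,\epsilon\}$. The linearization of $\sum_i\phi(x_i;\epsilon^k)$ at $\boldsymbol x^k$ is therefore

$$L_k(\boldsymbol x)=\sum_{i=1}^n\big[a(z_i^k)^p+p(z_i^k)^{-a}x_i\big],\qquad z_i^k=\max\{x_i^k,\epsilon^k\}.$$

> **Algorithm 1** (ERBP [1]).
>
> **Initialization.** Choose $\delta\in(0,1)$, $\tau,M,\epsilon^0>0$, and $\boldsymbol x^0\ge\boldsymbol 0$ with $L_0(\boldsymbol x^0)<\gamma$. Set $k=0$.
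>
> **Step 1.** Let $\boldsymbol x^{k+1}$ minimize $f$ subject to $\boldsymbol x\ge\boldsymbol 0$ and $L_k(\boldsymbol x)\le\gamma$. Let $\lambda^{k+1}$ be the multiplier of the last constraint.
>
> **Step 2.** Test whether
> $$\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_2\,\big\|p(\epsilon^k)^{p-1}\operatorname{sign}(\boldsymbol x^{k+1}-\boldsymbol x^k)\big\|_2^\tau\le M.$$
> If so, choose any $\epsilon^{k+1}\in(0,\delta\epsilon^k]$. If not, keep $\epsilon^{k+1}=\epsilon^k$.
>
> **Step 3.** Increase $k$ and repeat.

The method in [1] has $\tau>1$. We allow every $\tau>0$, and we analyze the infinite sequence obtained when no stopping test is applied.

## 3 Convergence analysis

Write $\mu_k=p\lambda^k$ and $\Delta_k=\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_2$. We begin with basic facts from [1, 11], including a proof for completeness.

**Lemma 4.** *For all $k\ge0$ we have $\boldsymbol 0\le\boldsymbol x^{k+1}\le\boldsymbol y$, $\boldsymbol x^{k+1}\ne\boldsymbol 0$, $\mu_{k+1}>0$, and*

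$$g(\boldsymbol x^{k+1})\le L_k(\boldsymbol x^{k+1})=\gamma,\qquad f(\boldsymbol x^k)-f(\boldsymbol x^{k+1})\ge\tfrac12\Delta_k^2,\tag{10}$$

$$\mu_{k+1}\ge(y_i-x_i^{k+1})(z_i^k)^a,\quad\text{with equality if }x_i^{k+1}>0.\tag{11}$$

*Moreover, $\Delta_k\to0$ and $\epsilon^k\to0$.*

*Proof.* The formula for $\phi$ gives $g\le L_k$ and $L_{k+1}(\boldsymbol x^{k+1})\le L_k(\boldsymbol x^{k+1})$. So $\boldsymbol x^k$ is feasible in Step 1 and $\boldsymbol y$ is not. The KKT conditions read $x_i^{k+1}=\max\{y_i-\mu_{k+1}(z_i^k)^{-a},0\}$, with $\mu_{k+1}>0$ and an active constraint. With the projection inequality, they give (10) and (11).

Since $L_0(\boldsymbol 0)<\gamma$, we have $\boldsymbol x^1\ne\boldsymbol 0$, and so $f(\boldsymbol x^{k+1})\le f(\boldsymbol x^1)<f(\boldsymbol 0)$. Summing the descent inequality gives $\Delta_k\to0$. Hence the test in Step 2 cannot fail forever at a fixed $\epsilon^k$. ∎

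The first theorem removes both the multiplier assumption and the subsequence from [1, Theorem 2].

**Theorem 1.** *Every sequence $\{(\boldsymbol x^k,\lambda^k)\}$ produced by Algorithm 1 converges, and its limit $(\boldsymbol x^*,\lambda^*)$ is first-order stationary.*

*Proof.* Let $\boldsymbol x^k\to\bar{\boldsymbol x}$ along a subsequence. Then $\boldsymbol x^{k+1}$ and $\boldsymbol z^k$ have the same limit. By (11), $\mu_{k+1}\to\mu:=\max_i\psi_i(\bar x_i)$ along this subsequence.

If $\mu=0$, then $\bar x_i\in\{0,y_i\}$ for all $i$. If $\mu>0$, then (11) shows that $\psi_i(\bar x_i)=\mu$ when $\bar x_i>0$, and that eventually $x_i^{k+1}=0$ when $\bar x_i=0$. In this case $L_k(\boldsymbol x^{k+1})=\gamma$ gives $g(\bar{\boldsymbol x})=\gamma$, so $\bar{\boldsymbol x}$ is stationary.

By Lemma 1, there are thus finitely many cluster points. A bounded sequence with vanishing steps has a connected set of cluster points (Ostrowski's theorem). Hence $\boldsymbol x^k\to\boldsymbol x^*$ and $\mu_k\to\mu^*=\max_i\psi_i(x_i^*)$.

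It remains to show $g(\boldsymbol x^*)=\gamma$ when $\mu^*=0$. Let $S=\mathcal I(\boldsymbol x^*)$ and

$$V_k=p\sum_{j\notin S}(z_j^k)^{-a}x_j^{k+1}.$$

By (10), $V_k\to\gamma-g(\boldsymbol x^*)$. For $j\notin S$ and large $k$, we claim that

$$z_j^k\le C\mu_{k+1}^{1/a},\qquad V_k\le C\mu_{k+2}^{1/a}/\mu_{k+1}.\tag{12}$$

The first bound follows from (11). For the second, use $x_j^{k+1}\le z_j^{k+1}$, and note that $(z_j^k)^{-a}\le y_j/\mu_{k+1}$ whenever $x_j^{k+1}>0$.

As $\mu_k\to0$, we have $\mu_{k+2}\le\mu_{k+1}$ infinitely often. Along these indices $V_k\le C\mu_{k+1}^{1/a-1}\to0$. Therefore $g(\boldsymbol x^*)=\gamma$. ∎

From now on, $S=\mathcal I(\boldsymbol x^*)$. The optimality residuals of [1, 11] are

$$\alpha(\boldsymbol x,\lambda)=\sum_i\big|(y_i-x_i)x_i-\lambda px_i^p\big|,\qquad\beta(\boldsymbol x)=|g(\boldsymbol x)-\gamma|.$$

Let $k(\upsilon)$ be the first $k\ge1$ at which both residuals are at most $\upsilon$. Put $\sigma=\tau(1-p)/p$. Let $\chi=0$ if $\sigma\le1$ and $\chi=1$ if $\sigma>1$.

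Support identification was proved for IRBP in [11] when the multipliers stay away from zero. The next lemma also treats a zero limit.

**Lemma 5.** *(i) If $\lambda^*>0$ or $p<1/2$, then $\mathcal I(\boldsymbol x^k)=S$ for large $k$.*

*(ii) If $\lambda^*=0$ and $p>1/2$, then $\mu_{k+1}=O(\mu_k^2)$, and $\|\boldsymbol x^k-\boldsymbol x^*\|_2$ and both residuals are $O(\mu_k)$.*

*Proof.* For $\lambda^*>0$, use (11). Let $\lambda^*=0$, so that $x_i^*=y_i$ on $S$ and $\gamma=\sum_Sy_i^p$. For large $k$, substituting $x_i^{k+1}=y_i-\mu_{k+1}(x_i^k)^{-a}$, $i\in S$, into (10) gives

$$p\mu_{k+1}\sum_{i\in S}(x_i^k)^{-2a}=\sum_{i\in S}\big[a(x_i^k)^p+p(x_i^k)^{-a}y_i-y_i^p\big]+a\sum_{j\notin S}(z_j^k)^p+V_k.\tag{13}$$

Each bracket is the gap between $t^p$ and one of its tangents. It lies in $[0,C\mu_k^2]$, since $y_i-x_i^k=O(\mu_k)$.

Let $p<1/2$. If $x_j^{k+1}>0$ for some $j\notin S$, then $z_j^k\ge(\mu_{k+1}/y_j)^{1/a}$, and (13) gives $C\mu_{k+1}\ge\mu_{k+1}^{p/a}$. This is impossible for large $k$, because $p/a<1$.

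Let $p>1/2$. By (12), the middle term on the right of (13) is $o(\mu_{k+1})$. If $\mu_{k+2}\le\mu_{k+1}$, the same holds for $V_k$, because $1/a>2$. For large $k$, therefore,

$$\mu_{k+2}\le\mu_{k+1}\quad\Longrightarrow\quad\mu_{k+1}\le C\mu_k^2\le\mu_k.$$

The premise holds infinitely often, so backward induction gives the conclusion for all large $k$. The remaining bounds follow from (12), from $y_i-x_i^k=O(\mu_k)$ on $S$, and from $\beta(\boldsymbol x^k)\le\sum_S(y_i^p-(x_i^k)^p)$. ∎

The following lemma converts degeneracy into a rate, for any perturbations allowed in Step 2. Its second step is a trapping argument of Łojasiewicz type (cf. [3]). Its third step uses the idea of covering near-critical values, as in Yomdin [13].

**Lemma 6.** *Suppose that $\mathcal I(\boldsymbol x^k)=S$ for large $k$, and that $\boldsymbol x^*$ has degeneracy $d$ with pivot $m$. Suppose also that each $i\in S$ satisfies $\psi_i'(x_i^*)\ne0$ or $x_i^k=x_m^k$ for all $k$. If $d\ge2$, then*

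$$k(\upsilon)=O\big(\upsilon^{-(1-1/d)}\log^\chi(1/\upsilon)\big),\qquad\|\boldsymbol x^k-\boldsymbol x^*\|_2=O\big((k^{-1}\log^\chi k)^{1/(d-1)}\big).\tag{14}$$

*If $d=1$, then*

$$k(\upsilon)=O\big(\log^{1+\chi}(1/\upsilon)\big),\qquad\|\boldsymbol x^k-\boldsymbol x^*\|_2=O\big(\exp(-k^{1/(1+\chi)}/C)\big).\tag{15}$$

*Proof.* All indices are taken large, and gradients refer to the variables in $S$. Put

$$\eta_k=a(n-|S|)(\epsilon^k)^p,\qquad R_k=\Delta_k+\eta_k,\qquad t_k=x_m^{k+1}.$$

*Step 1: reduction to the curve $\boldsymbol X$.* The equality in (10) becomes

$$g(\boldsymbol x^k)+\nabla g(\boldsymbol x^k)^{\mathsf T}(\boldsymbol x^{k+1}-\boldsymbol x^k)=\gamma-\eta_k,\qquad\text{so}\qquad 0\le\gamma-\eta_k-g(\boldsymbol x^{k+1})\le C\Delta_k^2.\tag{16}$$

By (11), $\psi_i(x_i^{k+1})=\mu_{k+1}+O(\Delta_k)$ on $S$. Hence both residuals at iteration $k+1$ are $O(R_k)$, and

$$\boldsymbol x^{k+1}=\boldsymbol X(t_k)+O(\Delta_k),\qquad G(t_k)=\gamma-\eta_k+O(\Delta_k).\tag{17}$$

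Since $|G(t)-\gamma|\asymp|t-t^*|^d$, it follows that

$$\|\boldsymbol x^{k+1}-\boldsymbol x^*\|_2\le CR_k^{1/d}.\tag{18}$$

Let $\ell(t)=\psi_m(t)/p$ and $\Psi_\eta(t)=f(\boldsymbol X(t))+\ell(t)(G(t)-\gamma+\eta)$. The gradient of $f+\ell(t)g$ vanishes at $\boldsymbol X(t)$. With (16) and (17), this gives

$$f(\boldsymbol x^{k+1})=\Psi_{\eta_k}(t_k)+O(\Delta_k^2),\qquad\Psi_\eta'(t)=\ell'(t)(G(t)-\gamma+\eta).\tag{19}$$

Integrating from $t^*$ yields $f(\boldsymbol x^{k+1})-f(\boldsymbol x^*)\le\lambda^*\eta_k+CR_k^{1+1/d}$.

*Step 2: control of all later iterates.* Let $\rho_k=\max_{j>k}\|\boldsymbol x^j-\boldsymbol x^*\|_2$. We show that

$$\rho_k\le CR_k^{1/d},\qquad\sum_{j>k}\Delta_j^2\le CR_k^{1+1/d}.\tag{20}$$

By (11) and (16),

$$f(\boldsymbol x^j)-f(\boldsymbol x^{j+1})=\tfrac12\Delta_j^2+\lambda^{j+1}\big(\gamma-\eta_j-g(\boldsymbol x^j)\big)\ge\tfrac12\Delta_j^2+\lambda^{j+1}(\eta_{j-1}-\eta_j).$$

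For $j>k$, (11) also gives $\lambda^{j+1}\ge\lambda^*-C\rho_k$. Summing and using Step 1,

$$\sum_{j>k}\Delta_j^2\le CR_k(R_k^{1/d}+\rho_k).\tag{21}$$

Suppose $\rho_k>AR_k^{1/d}$ for a large constant $A$. By (18), $\boldsymbol x^{k+1}$ is within $\rho_k/2$ of $\boldsymbol x^*$. Consider the last passage from distance at most $\rho_k/2$ to an iterate at distance $\rho_k$. Its steps have total length at least $\rho_k/2$. Each has $R_j\ge\rho_k^d/C$ by (18), while $\eta_j\le R_k\le A^{-d}\rho_k^d$. Hence each has $\Delta_j\ge\rho_k^d/(2C)$.

Now (21) gives $\rho_k^{d+1}\le CR_k\rho_k$ with $C$ independent of $A$. This is a contradiction for large $A$, and (20) follows.

*Step 3: the time needed to halve $R_k$.* Let $R_k\le\rho$, with $\rho>0$ small. We claim that

$$\#\{j>k:R_j>\rho/2\}\le C\rho^{1/d-1}\log^\chi(1/\rho).\tag{22}$$

Fix a small constant $\vartheta\le1/4$. By (20), at most $C\rho^{1/d-1}$ indices $j>k$ have $\Delta_j\ge\vartheta\rho$. The other indices in (22) satisfy

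$$\rho/4<\eta_j\le\rho,\qquad\Delta_j<4\vartheta\eta_j.$$

Only $O(1)$ distinct values of $\eta_j$ lie in this range. Fix one such value $\eta$. At most one index with $\eta_j=\eta$ passes the test of Algorithm 1. Those that fail it satisfy

$$\Delta_j>M(p\sqrt n)^{-\tau}(\epsilon^j)^{a\tau}\ge\eta^\sigma/C.$$

If $\sigma\le1$ and $\vartheta$ is small, this contradicts $\Delta_j<4\vartheta\eta$, and (22) holds.

If $\sigma>1$, split the failing indices into $O(\log(1/\rho))$ groups of the form $\Delta<\Delta_j\le2\Delta$. Within a group, (17) places $t_j$ in the set

$$\{t\text{ near }t^*:|G(t)-\gamma+\eta|\le C\Delta\},$$

where $C\Delta\le\eta/2$ by the choice of $\vartheta$. As $G$ is monotone on each side of $t^*$, this set consists of at most two intervals. On them $|G-\gamma|\ge\eta/2$, so $|G'|\ge\eta^{1-1/d}/C$. Their lengths are therefore $O(\Delta\eta^{1/d-1})$.

By (19), the values $f(\boldsymbol x^{j+1})$ in the group lie in two intervals of length $O(\Delta^2\eta^{1/d-1})$. By (10), these values are at least $\Delta^2/2$ apart. Each group thus has $O(\eta^{1/d-1})$ members, which proves (22).

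Summing (22) over dyadic values of $\rho$ shows that $R_k\le\upsilon$ occurs within the number of iterations stated in (14) or (15). The next residuals are $O(\upsilon)$. By (20), all later iterates are within $O(\upsilon^{1/d})$ of $\boldsymbol x^*$, which gives the bounds on the distance. ∎

We arrive at the main result.

**Theorem 2.** *Let $(\boldsymbol x^*,\lambda^*)$ be the limit of a sequence produced by Algorithm 1.*

*(i) Let $\boldsymbol x^0$ be ordered, for example $\boldsymbol x^0=\boldsymbol 0$. Unless both $p=1/2$ and $\lambda^*=0$, the bounds (14) hold with*

$$d=d_p=\begin{cases}3,&0<p\le1/2,\\4,&1/2<p<3/5,\\2,&3/5\le p<1.\end{cases}$$

*The excluded case can occur only if $\gamma$ is the sum of the $j$ largest numbers $\sqrt{y_i}$ for some $j<n$.*

*(ii) If $\gamma$ lies outside the finite set $\mathcal E$, the bounds (15) hold for every initial point. In particular, convergence is R-linear when $\tau\le p/(1-p)$.*

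*Proof.* (i) The expression $\max\{y_i-\mu_{k+1}(z_i^k)^{-a},0\}$ is nondecreasing in $y_i$ and $x_i^k$. So all iterates and their limit are ordered. In particular, equal entries of $\boldsymbol y$ give equal entries of $\boldsymbol x^k$.

If $\lambda^*>0$ or $p<1/2$, apply Lemmas 3, 5(i) and 6. If $\lambda^*=0$ and $p>1/2$, Lemma 5(ii) gives a faster rate. Finally, an ordered stationary point with $\lambda^*=0$ keeps the $j$ largest entries of $\boldsymbol y$, for some $j<n$, and sets the rest to zero.

(ii) Since $\gamma\notin\mathcal E$, we have $0<\mu^*<\min_S\bar\mu_i$. So $\psi_i'(x_i^*)\neq0$ on $S$, and $G=\Gamma\circ\psi_m$ with $\Gamma'(\mu^*)\ne0$. Thus $d=1$, and Lemmas 5(i) and 6 apply. ∎

## 4 Worst-case examples

### 4.1 Degenerate stationary points

For a first example, take $p=1/2$, $\boldsymbol y=(20,20,17)$ and $\gamma=9$. The point $(16,16,1)$ is ordered and stationary, with $\mu^*=16$. Here $v=-1/7$, $\xi_1=\xi_2=8/7$ and $h_1=h_2=1/2$. So $H=N=1$ and $\dot H=0$, which gives $d=3$. Indeed, $f=144+9t^4$ along the boundary curve $((4+t)^2,(4+t)^2,(1-2t)^2)$.

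The next lemma provides extremal points for every $p$.

**Lemma 7.** *Let $0<p<1$ and $d\ge2$. Some instance has a stationary point of degeneracy $d$ with full support, $\mu^*>0$, all $\kappa_i\ne1$, $\kappa_m>1$, and $G^{(d)}(t^*)>0$ if $d$ is odd. For $d=d_p$, the point can be taken ordered.*

*Proof.* Fix $y_m$ and $\mu^*\in(0,\bar\mu_m)$. Let $v$ and $\bar\xi$ belong to $t^*=r_m^-(\mu^*)$ and $r_m^+(\mu^*)$. Each $\xi\notin[0,1]$ defines a component through

$$\kappa=1-1/\xi,\qquad x=(a\mu^*/\kappa)^c,\qquad y=x+\mu^*x^{-a}.$$

Take $N$ copies of $(t^*,y_m)$ and finitely many such components, and set $\gamma=g(\boldsymbol x^*)$. This gives a stationary point. It is ordered if all $\xi_i\in(1,\bar\xi)$, because $x+\mu^*x^{-a}$ is increasing for $x\ge r_m^+(\mu^*)$.

In (5), $h$ is a positive constant times $\xi(1-1/\xi)^{2ac}$. By (4), (6) and induction, its $j$th derivative in $s$ is $hF_j$, where $F_j$ is a polynomial in $\xi$ of degree exactly $2j$. Put $\boldsymbol c(\xi)=h\cdot(F_0,\dots,F_{r-1})$. The derivatives $\boldsymbol c'(\xi)$, $1<\xi<\bar\xi$, span $\mathbb R^r$. Indeed, a linear form that is constant on this curve is zero on it, as $h\to0$ for $\xi\downarrow1$, and the $F_j$ are linearly independent.

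*Claim.* Let $J\subseteq\mathbb R\setminus[0,1]$ contain $(1,\bar\xi)$. Suppose every nonzero linear form that is nonnegative on $\boldsymbol c(J)$ is positive at $\boldsymbol b$. Then $N\boldsymbol b=\sum_i\boldsymbol c(\xi_i)$ for some integer $N\ge1$ and finitely many $\xi_i\in J$, with repetitions allowed.

By separation, $\boldsymbol b$ is interior to the convex cone generated by $\boldsymbol c(J)$, and hence to the cone generated by finitely many of its members $\boldsymbol c_j$. By the inverse function theorem, sums of $r$ values of $\boldsymbol c$ cover a ball. Longer sums therefore cover a ball of radius greater than $\sum_j\|\boldsymbol c_j\|_2$, with some center $\boldsymbol o$. For large $N$, write $N\boldsymbol b-\boldsymbol o=\sum_jn_j\boldsymbol c_j$ with real $n_j\ge0$. Then $N\boldsymbol b-\sum_j\lfloor n_j\rfloor\boldsymbol c_j$ lies in that ball, which proves the claim.

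*Arbitrary $d$.* Take $r=d$ and $J=\mathbb R\setminus([0,1]\cup\{v\})$. A nontrivial combination of the $F_j$ has even degree, and $h$ has the sign of $\xi$. So no nonzero form is nonnegative on $\boldsymbol c(J)$. The claim with $\boldsymbol b=(1,0,\dots,0,-1)$, together with (5), gives degeneracy $d$ and $G^{(d)}(t^*)>0$.

*Ordered points with $d=d_p$.* Take $r=d-1$, $J=(1,\bar\xi)$ and $\boldsymbol b=(1,0,\dots,0)$. It suffices to choose $\mu^*$ so that every nontrivial combination of $F_1,\dots,F_{d-2}$ changes sign on $J$. The claim then gives degeneracy at least $d_p$, and Lemma 3 gives equality and the required sign. For $p\ge3/5$ there is nothing to check.

Let $p<3/5$. As $\mu^*$ increases from $0$ to $\bar\mu_m$, $v$ decreases from $0$ to $-\infty$. The solutions $\bar\xi$ and $v$ of (4) blow up simultaneously, so

$$\int_{\bar\xi}^\infty\frac{du}{P(u)}=\int_{-\infty}^v\frac{du}{|P(u)|}.$$

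Since $P(\omega+w)=w^3+O(|w|)$ for large $|w|$, this gives $\bar\xi-\omega=(\omega-v)(1+O(v^{-2}))$. Thus $\bar E:=\bar\xi+v-e\to\theta>0$. For large $|v|$, the zero $e-v$ of $E$ lies in $J$, and $F_1=(\xi-v)E$ changes sign. This settles $p\le1/2$.

Let $1/2<p<3/5$. By (8), it suffices to consider combinations of $E$ and $K$. At $\xi=e-v$ we have

$$K=K_0(v):=P(e)+3\theta v(e-v),\qquad\partial_\xi^2K=12(e-v-\omega)>0.$$

On $v<0$, $K_0$ increases from $-\infty$ to $P(e)>0$. Let $v_0$ be its zero. By (8), $\dot{\bar E}$ equals $K_0(v)$ plus a continuous multiple of $\bar E$. If $\bar E\le0$ at $v_0$, this linear equation would keep $\bar E$ negative afterwards, contradicting $\bar E\to\theta$. So $e-v_0\in J$ when $v=v_0$.

For a small fixed $\zeta>0$ and $v$ slightly below $v_0$, the points $e-v\pm\zeta$ therefore lie in $J$. As a function of $\xi$, $K$ then satisfies

$$K(e-v)<0<K(e-v-\zeta)+K(e-v+\zeta).$$

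Adding a multiple of $E$ to $K$ preserves these inequalities, and $E$ itself changes sign. ∎

### 4.2 Sharpness of the rates

Near a stationary point with $\mu^*>0$, and on its support, define

$$T_i(\boldsymbol x,\gamma')=y_i-\mu x_i^{-a},$$

where $\mu$ is determined by $g(\boldsymbol x)+\nabla g(\boldsymbol x)^{\mathsf T}(T-\boldsymbol x)=\gamma'$. Let $\boldsymbol w=\nabla g(\boldsymbol x^*)$ and $D=\operatorname{diag}(\kappa_i)$, and let $\Pi$ be the orthogonal projector onto $\boldsymbol w^\perp$. Differentiating at $(\boldsymbol x^*,\gamma)$ gives

$$\partial_{\boldsymbol x}T=\Pi D,\qquad\partial_{\gamma'}T=\boldsymbol w/\|\boldsymbol w\|_2^2.\tag{23}$$

We use the center manifold theorem for maps [4, 6] in the following form. Suppose the Jacobian of a smooth map at a fixed point has a simple eigenvalue $1$ and no other eigenvalue of modulus one. Then there is a locally invariant $C^1$ curve through that point, tangent to the eigenvector. The Jacobian need not be invertible.

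**Theorem 3.** *Let $0<p<1$ and $d=d_p$. There are an instance, an ordered $\boldsymbol x^0$ and an $\epsilon^0$ such that every run of Algorithm 1 has $\lambda^*>0$ and*

$$\|\boldsymbol x^k-\boldsymbol x^*\|_2\asymp k^{-1/(d-1)},\qquad k(\upsilon)\asymp\upsilon^{-(1-1/d)}.$$

*If $\boldsymbol x^0$ need not be ordered, the same holds for every integer $d\ge2$. Thus the ordering hypothesis of Theorem 2(i) cannot be dropped.*

*Proof.* Take $\boldsymbol x^*$ from Lemma 7. Restrict $T=T(\cdot,\gamma)$ to the invariant subspace on which $x_i=x_j$ whenever $x_i^*=x_j^*$. If $\boldsymbol x^*$ is ordered, so are the nearby points of this subspace.

The matrix $\Pi D$ has the same characteristic polynomial as the positive semidefinite matrix $\Pi D\Pi$. An eigenvector for $1$ is orthogonal to $\boldsymbol w$ and parallel to $(D-I)^{-1}\boldsymbol w$. The vector $\boldsymbol X'=\boldsymbol X'(t^*)$ has both properties, by (3) and $G'(t^*)=0$. So $1$ is a simple eigenvalue, and there is an invariant curve tangent to $\boldsymbol X'$.

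Let $\boldsymbol x$ lie on this curve, and put $\boldsymbol x^+=T(\boldsymbol x)$, $t=x_m$ and $t^+=x_m^+$. As $\boldsymbol x\to\boldsymbol x^*$, we have $\boldsymbol x^+-\boldsymbol x=(\boldsymbol X'+o(1))(t^+-t)$. From $\psi_i(x_i^+)=\mu(x_i^+/x_i)^a$ we obtain

$$x_i^+-X_i(t^+)=\Big[\frac{a\mu^*}{\psi_i'(x_i^*)}\Big(\frac{X_i'}{x_i^*}-\frac1{t^*}\Big)+o(1)\Big](t^+-t).$$

Multiply by $w_i$ and sum. Since $X_i'=\psi_m'(t^*)/\psi_i'(x_i^*)$, $\boldsymbol w^{\mathsf T}\boldsymbol X'=0$ and $g(\boldsymbol x^+)=\gamma+O((t^+-t)^2)$, we get

$$\gamma-G(t^+)=(A+o(1))(t^+-t),\qquad A=\frac p{\psi_m'(t^*)}\sum_i\kappa_i(X_i')^2>0.$$

Either $d$ is even or $G^{(d)}(t^*)>0$. So on at least one side of $t^*$, the distance $u=|t-t^*|$ obeys $u^+=u-(A'+o(1))u^d$ with $A'>0$. An orbit started close to $\boldsymbol x^*$ on that side converges, and $u_{k+1}^{1-d}-u_k^{1-d}\to(d-1)A'$. Hence $u_k\asymp k^{-1/(d-1)}$ and $\Delta_k\asymp u_k^d$.

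Let $\boldsymbol x^0$ be the second point of this orbit. Strict concavity gives $g(\boldsymbol x^0)<\gamma$. Choose $\epsilon^0$ below all components of the orbit. Then $\boldsymbol z^k=\boldsymbol x^k$, and Algorithm 1 reproduces the orbit.

As in Lemma 6, the residuals at iteration $k$ are $O(\Delta_{k-1})$. Conversely, $\boldsymbol x^k=\boldsymbol X(x_m^k)+O(\alpha)$, so $|G(x_m^k)-\gamma|\le\beta+C\alpha$. Therefore $\alpha+\beta\asymp k^{-d/(d-1)}$. ∎

The last theorem shows that the threshold $\tau\le p/(1-p)$ for linear convergence is exact. For $p\le1/2$, every value $\tau>1$ allowed in [1] lies above it.

**Theorem 4.** *Let $\tau>p/(1-p)$, and let every reduction be $\epsilon^{k+1}=\delta\epsilon^k$. Suppose $\lambda^*>0$ and $\boldsymbol x^*$ has a zero entry and two different nonzero entries. Then $\beta(\boldsymbol x^k)$ and $\|\boldsymbol x^k-\boldsymbol x^*\|_2$ are at least $\exp(-C\sqrt k)$ for large $k$.*

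*Proof.* For large $k$, we have $\boldsymbol x^{k+1}=T(\boldsymbol x^k,\gamma-\eta_k)$ on $S$, with $\eta_k>0$. By (23), the steps $\boldsymbol d^k=\boldsymbol x^{k+1}-\boldsymbol x^k$ satisfy

$$\boldsymbol d^{k+1}=(\Pi D+o(1))\boldsymbol d^k+(\eta_k-\eta_{k+1})\big(\boldsymbol w/\|\boldsymbol w\|_2^2+o(1)\big).$$

Suppose the test passes at $k$, and put $\eta=\eta_{k+1}=\delta^p\eta_k$. Passing requires $\Delta_k\le C\eta_k^\sigma=o(\eta)$. Thus $\boldsymbol d^{k+1}=\eta(A\boldsymbol w+o(1))$ for a constant $A>0$. The test then fails at $k+1$, and $\boldsymbol d^{k+2}=\eta(A\Pi D\boldsymbol w+o(1))$. Here $\Pi D\boldsymbol w\ne\boldsymbol 0$, because $\boldsymbol w>\boldsymbol 0$ and $D$ is not scalar.

On $\boldsymbol w^\perp$ we have $\|\Pi D\boldsymbol d\|_2\ge(\min_i\kappa_i)\|\boldsymbol d\|_2$. So every matrix close to $\Pi D$ preserves a fixed narrow cone around $\boldsymbol w^\perp$ and multiplies norms there by at least some $\kappa_0\in(0,1)$. Until the next reduction, therefore, $\Delta_{k+2+j}\ge\eta\kappa_0^j/C$. Since $\sigma>1$, that reduction takes at least $\log(1/\eta)/C$ iterations.

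It follows that $O(\sqrt k)$ reductions occur in $k$ iterations. Finally, $C\|\boldsymbol x^{k+1}-\boldsymbol x^*\|_2\ge\beta(\boldsymbol x^{k+1})\ge\eta_k$ by (16). ∎

Such runs exist. For $p=1/2$, $\boldsymbol y=(11,7,1)$ and $\gamma=5$, the stationary point $(9,4,0)$ has $\|\Pi D\|_2\le3/8$. It therefore attracts all nearby admissible initial points with the same support when $\epsilon^0$ is small.

## 5 Summary

ERBP converges as a whole sequence to a stationary point on every instance, including those where its multipliers tend to zero. Over ordered initial points, its worst-case iteration exponent is $2/3$, $3/4$ or $1/2$, with transitions at $p=1/2$ and $p=3/5$. For all but finitely many radii the iteration count is polylogarithmic, and the choice $\tau\le p/(1-p)$ makes convergence linear.

These results concern stationarity rather than global optimality, and the constants depend on the instance and the run. We have not determined the rate when $p=1/2$ and $\lambda^*=0$. We also do not know whether the logarithm in (14) is needed, or whether the worst case occurs from the particular initial point $\boldsymbol 0$.
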